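# Global Time Optimality of Fixed-Axis Recovery from Coaxial Tumbles under Bounded Angular Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract—** A tumble is *coaxial* if the angular velocity is parallel to the attitude-error Euler axis. Axis–angle control laws recover from such a tumble without leaving that axis. We ask whether leaving it can be faster, when the Euclidean norm of the angular acceleration is bounded and the body must stop at the target attitude. For every nonzero initial speed and every allowed duration, we determine whether off-axis maneuvers recover any coaxial tumble that fixed-axis maneuvers cannot. They do so exactly on an infinite sequence of narrow parameter bands, defined by two scalar differential equations. In these bands, the final braking arc of the accelerate-then-brake maneuver is close to a whole number of turns. The comparison is with all admissible motions, however far from the axis. We also prove that the best fixed-axis time never exceeds the minimum time by more than 0.06%, and we find the exact exponential order of the saving in the interior of high bands.

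## I. Introduction

Attitude controllers are often built around the Euler axis. Gonçalves, Bena, and Pérez-Arancibia [1] introduced a class of axis–angle laws and combined it with a rule [2] that uses the angular velocity to choose between the two directions of rotation. In all 10,908 of their simulated tumble recoveries, the initial angular velocity is parallel to the Euler axis, and their laws keep the motion on that axis. This raises a question: can a maneuver that leaves the axis be faster than both directions along it?

For rest-to-rest maneuvers of a body with spherical inertia, the answer is known. Rotation about the Euler axis is generally not time-optimal under separate bounds on the torque components [3], but it is under a bound on the torque norm [4]. For a spinning body, necessary conditions and numerical solutions are available [5]–[7]. General sufficient conditions for extremals with control discontinuities appear in [8]–[10]; they concern short arcs or nearby competitors. These results do not settle our question, because a fast tumble forces many turns, so the fixed-axis path is far from being a shortest path.

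In this letter, we answer the question globally for coaxial tumbles under a norm bound on the angular acceleration. Suppose that accelerating in the direction of the spin and then braking is strictly the best fixed-axis strategy. We show that it is globally time-optimal if and only if its parameters avoid an explicit sequence of bands, one for each whole number of braking turns (Theorems 1 and 3). Optimality is therefore lost and regained infinitely often as the speed grows, although the problem is symmetric about the axis. The loss is at most 0.06% for every coaxial tumble (Theorem 2). At a fixed rescaled position in the $k$th band, its logarithm is asymptotic to an explicit multiple of $-k^{3/2}$ (Theorem 4).

The main tool is a point carried ahead of the attitude quaternion on its tangent great circle. With a suitable look-ahead distance, this point travels at most half a great circle, however many turns the body makes. The construction is a variable-length relative of the bicycle model [11], and the equations for the distance are Prüfer equations [12]. The off-axis maneuvers exploit the logarithmic singularity at a control reversal studied in [13].

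***Notation—***

1. Bold symbols denote vectors, quaternions, and matrices.
2. $\|\cdot\|$ is the Euclidean norm, and $\operatorname{dist}$ is the distance on the unit sphere $\mathcal S^3\subset\mathbb R^4$.
3. Controls are measurable, and differential relations hold almost everywhere.

## II. Background

The laws in [1] have the form $\boldsymbol\tau=\boldsymbol J\boldsymbol\nu+\boldsymbol\omega\times\boldsymbol J\boldsymbol\omega$, which gives $\dot{\boldsymbol q}=\frac12\boldsymbol q\otimes(0,\boldsymbol\omega)$ and $\dot{\boldsymbol\omega}=\boldsymbol\nu$. We allow any input with $\|\boldsymbol\nu\|\le\nu_{\max}$ and take $\sqrt{2/\nu_{\max}}$ as the unit of time. The admissible motions are then the curves on $\mathcal S^3$ with

$$\ddot{\boldsymbol q}=-v^2\boldsymbol q+\boldsymbol A,\qquad v=\|\dot{\boldsymbol q}\|,\quad \boldsymbol A\perp\boldsymbol q,\quad\|\boldsymbol A\|\le1.\tag{1}$$

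Arc length on $\mathcal S^3$ is half the angle rotated.

Let $\boldsymbol\Gamma(s)=(\cos s,\sin s,0,0)$. After a rotation of $\mathbb R^4$, a coaxial tumble starts at $\boldsymbol\Gamma(0)$ with velocity $v_0\boldsymbol\Gamma'(0)$, where $v_0>0$, and its target attitude is $\pm\boldsymbol\Gamma(d)$. Only $d$ modulo $\pi$ matters. A *recovery* of duration $T$ is an admissible motion that is at rest at the target at time $T$. It is *fixed-axis* if it stays on $\boldsymbol\Gamma$. We write $T_{\rm ax}$ for the least duration of a fixed-axis recovery.

Necessarily $T\ge v_0$. Define

$$m=\frac{T+v_0}2,\quad n=\frac{T-v_0}2,\quad L_+=\frac{m^2}2+mn-\frac{n^2}2,\quad L_-=\frac{v_0^2}2-n^2.\tag{2}$$

On $\boldsymbol\Gamma$, the system is a double integrator. Hence a fixed-axis recovery of duration $T$ exists exactly when $d\in[L_-,L_+]+\pi\mathbb Z$. The endpoint $L_+$ is reached by the *forward maneuver*, which accelerates to speed $m$ and then brakes through a rotation of $m^2$ rad. The endpoint $L_-$ is reached by the *return maneuver*, which brakes, overshoots, and comes back.

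If $n=0$, only full braking along $\boldsymbol\Gamma$ is possible. If $L_+-L_-=2mn\ge\pi$, every $d$ has a fixed-axis recovery. Unless stated otherwise, we therefore assume

$$0<n<m,\qquad mn<\pi/2.\tag{3}$$

## III. Optimality of Fixed-Axis Recovery

### A. The Exceptional Bands

Let $\psi_m(u)$, for $0\le u<m$, and $\chi(a,c)$, for $0\le c<a$, solve

$$\psi_m'=u-\frac{\sin^2\psi_m}{u^2(m-u)},\qquad 0\le\psi_m\le\frac{u^2}2,\tag{4}$$

$$\partial_c\chi=a-c-\frac{\sin^2\chi}{(a-c)^2c},\qquad0\le\chi\le ac-\frac{c^2}2.\tag{5}$$

Within these bounds, both right-hand sides are uniformly Lipschitz in the unknown near the initial point. Picard iteration gives unique solutions, continuously differentiable in the parameter. By comparison, $\psi_m$ is nondecreasing in $m$, and $\psi_m(u)\to u^2/2$ as $m\to\infty$.

Set $m_0=0$. For $k\ge1$, let $m_k$ be the infimum of those $m$ for which $\psi_m$ reaches $k\pi$ at some $u<m$. Let $\vartheta(m,n)=mn-n^2/2-\chi(m,n)>0$. *Band $k$* is the set of pairs $(m,n)$ that satisfy (3) and

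$$2\pi k-2\vartheta(m,n)<m^2<m_k^2.\tag{6}$$

**Lemma 1.** Let $k\ge1$ and $\Psi_k=\psi_{m_k}$, and write $\Psi_k'=u(1-r)$.

(i) $\Psi_k$ increases from $0$ to $k\pi$, and $0\le r\le1$. The function $r/(m_k-u)$ is at most $2.1/m_k$, and its integral over $[0,m_k]$ is at most $0.72$.

(ii) $2\pi k<m_k^2\le2\pi k+2$, and $m_k^2-2\pi k\sim1/(2\sqrt k)$ as $k\to\infty$.

(iii) If $m<m_k$, then $\psi_m(m^-)\le(k-1)\pi$.

*Proof.* Solutions of (4) cross positive multiples of $\pi$ only upward and transversally. The set that defines $m_k$ is thus an open half-line, so $\Psi_k<k\pi$ on $[0,m_k)$. For $m>m_k$, the bound $\psi_m'\le u$ gives $\psi_m(u)\ge k\pi-(m^2-u^2)/2$. Letting $m\downarrow m_k$, we obtain

$$k\pi-(m_k^2-u^2)/2\le\Psi_k(u)<k\pi.\tag{7}$$

With $s=u^2/2$ and $\beta=m_k^2/2$, it follows that $|\sin\Psi_k|\le\min\{s,1,\beta-s\}$. For $y=u/m_k$, this yields

$$\frac r{1-y}\le\min\left\{\frac y{4(1-y)^2},\frac{(1+y)^2}{4y^3}\right\}.$$

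The two expressions cross at $y=1/\sqrt2$. Their minimum is below $2.07$ and has integral below $0.716$, and its product with $1-y$ is below $0.61$. This proves (i).

Since $\min\{s,1,\beta-s\}\le s(\beta-s)/(\beta-1)$,

$$0<\beta-k\pi=\int_0^{m_k}\frac{\sin^2\Psi_k\,du}{u^2(m_k-u)}\le\frac{3\beta}{4(\beta-1)}.$$

The last expression is at most $1$ if $\beta\ge4$; otherwise $\beta-k\pi<1$ directly. As $k\to\infty$, the integral over $[m_k/2,m_k]$ is $O(m_k^{-2}\log m_k)$. By dominated convergence, the remaining part is asymptotic to

$$\frac1{m_k}\int_0^\infty\frac{\sin^2(u^2/2)}{u^2}\,du=\frac{\sqrt{\pi/8}}{m_k}\sim\frac1{4\sqrt k}.\tag{8}$$

This proves (ii).

Finally, $u^2/2-\psi_m$ is nondecreasing and bounded, so $\psi_m(m^-)$ exists. It is a multiple of $\pi$, because $1/(m-u)$ is not integrable. It is also at most $\Psi_k(m)<k\pi$. ∎

### B. Look-Ahead Certificates

Fix an arbitrary recovery, of length $L$, and let $t$ denote the *time to go*. Thus $v(0)=0$ and $v(T)=v_0$. The variables

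$$a=(t+v)/2,\qquad c=(t-v)/2$$

are nondecreasing and run from $0$ to $m$ and to $n$, respectively. They satisfy $v=a-c$ and $\dot a+\dot c=1$. In particular, $v$ never drops by more than $n$. The component $\boldsymbol A_\perp$ normal to the velocity obeys $\|\boldsymbol A_\perp\|^2\le1-\dot v^2=4\dot a\dot c$.

Let $w=v(t_w)$ be the maximum speed, and let $\epsilon=m-w\in[0,n]$. Define $d\sigma=2\,dc$ before $t_w$ and $d\sigma=2\,da$ after it. Then $dt=dv+d\sigma$ before $t_w$, and $dt=-dv+d\sigma$ after it. Integration gives

$$\int d\sigma=2\epsilon,\qquad L_+-L=2\int c\,da=\epsilon^2+\int(w-v)\,d\sigma.\tag{9}$$

Let $\psi(t)\ge0$ be Lipschitz and bounded by a constant multiple of $v$. Let $\boldsymbol e$ be the unit direction of the physical velocity. The *look-ahead point* is $\boldsymbol C=\boldsymbol q\cos\psi+\boldsymbol e\sin\psi$. Put

$$g=v-\dot\psi,\qquad S=\frac{\sin\psi}v,\qquad X=\sqrt{g^2+4S^2\dot a\dot c}-g,$$

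with $\boldsymbol C=\boldsymbol q$ and $S=0$ where $v=0$. From (1), wherever $v>0$,

$$\dot{\boldsymbol C}=-g(\boldsymbol e\cos\psi-\boldsymbol q\sin\psi)-S\boldsymbol A_\perp.$$

The two terms are orthogonal. Hence $\boldsymbol C$ is a Lipschitz curve from the rest point to $\boldsymbol\Gamma(\psi(T))$, of length at most

$$\Lambda=\int_0^T(g+X)\,dt=L-\psi(T)+\int_0^TX\,dt.$$

We call $\psi$ a *certificate of level $W$* if

$$L+\int_0^TX\,dt\le W\le\psi(T)+\pi.\tag{10}$$

We will use two estimates repeatedly. First, $X\le2S^2\dot a\dot c/g$ where $g>0$. Second, suppose that $\psi=\psi_M(v)$ for some $M$, and that $r=\sin^2\psi/(v^3\lambda)\le1$, where $\lambda=M-v$. Then

$$g=v[r\dot a+(2-r)\dot c],\qquad S^2=rv\lambda,\qquad X\le2\lambda\dot c.\tag{11}$$

**Lemma 2.** If a recovery has a certificate of level $W\ge L_+$, then $d\in[L_-,W]+\pi\mathbb Z$.

*Proof.* Suppose otherwise, and write $\psi_T=\psi(T)$. Choose the representative $d\in(\psi_T-\pi,\psi_T+\pi]$ for which the rest point is $\boldsymbol\Gamma(d)$. Then

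$$|d-\psi_T|\le\Lambda\le W-\psi_T\le\pi.$$

Thus $d\le W$, and therefore $d<L_-$.

For the rest of this proof, we use physical time. Regard the first two coordinates of $\boldsymbol q$ as a complex number $z$, and put $p=\operatorname{Im}(\bar z\dot z)$. We have $p(0)=v_0$, $p(T)=0$, and $|\dot p|\le1$, so the first zero $t_1$ of $p$ satisfies $t_1\ge v_0$. On $[0,t_1)$, the continuous longitude $\phi=\arg z$ obeys $\dot\phi=p/|z|^2\ge p$. Hence $\phi_1=\phi(t_1^-)\ge v_0^2/2$.

While $p>0$, longitude is defined and increasing along the whole tangent great circle. The point $\boldsymbol C$ therefore has a continuous longitude $\phi_C\ge\phi$, starting at $\psi_T<d+\pi$.

Suppose that $\phi_C$ reaches $d+\pi$ before $t_1$, at a point whose distance from the circle $\boldsymbol\Gamma$ is $\eta<\pi/2$. That point is at distance $\pi-\eta$ from $\boldsymbol\Gamma(d)$. It is at distance at least $\eta$ from $\boldsymbol\Gamma(\psi_T)$, with equality only if $d=\psi_T+\pi$. Since $\Lambda\le\pi$, equality holds. Then $d\ge W$, a contradiction. Consequently,

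$$n^2<\phi_1-d\le\pi.$$

Write $f=\operatorname{Im}(e^{-i\phi_1}z)=\langle\boldsymbol q,\boldsymbol y\rangle=\sin x$, where $\boldsymbol y$ is a fixed unit vector and $|x|\le\pi/2$. Both $f$ and $\dot f$ vanish at $t_1$. If $z(t_1)\ne0$, this follows from $p(t_1)=0$. Otherwise it follows from $\dot z(t_1)=\lim_{t\uparrow t_1}z(t)/(t-t_1)$.

The vector $f\dot{\boldsymbol q}-\dot f\boldsymbol q$ has derivative $f\boldsymbol A-\langle\boldsymbol A,\boldsymbol y\rangle\boldsymbol q$, whose squared norm is at most $f^2+(1-f^2)=1$. Its own squared norm is $f^2v^2+\dot f^2\ge\dot x^2$. Also $|\dot x|\le v\le T-t$. Thus $|\dot x|\le\min\{t-t_1,T-t\}$ after $t_1$, and $|x(T)|\le n^2$.

If $\phi_1-d\le\pi/2$, then $|x(T)|=\phi_1-d>n^2$, which is impossible. So $\phi_1-d>\pi/2$, and $\operatorname{dist}(\boldsymbol q(t_1),\boldsymbol\Gamma(d))\ge\pi/2$. The distance traveled after $t_1$ is at most $2n^2$. Hence $2n^2\ge\pi/2>mn$, which gives $v_0<n$ and $d<L_-<0$.

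It follows that $v_0^2/2\le d+\pi<\pi$. Since $\boldsymbol q(t_1)$ is at least as close to $-\boldsymbol\Gamma(d)$ as to $\boldsymbol\Gamma(d)$,

$$d+\pi=\operatorname{dist}(\boldsymbol\Gamma(0),-\boldsymbol\Gamma(d))\le L\le L_+.$$

Thus $d+\pi\in[L_-,W]$, a contradiction. ∎

**Lemma 3.** If $m^2\ge5.7$, every recovery has a certificate of some level $W\in[L_+,L_++e^{-m^2}]$. If also $\epsilon\ge2e^{-m^2/2}$, one can take $W=L_+$.

*Proof.* Define

$$\mu=\max\{\epsilon/2,e^{-m^2/2}\},\quad M=w+\mu,\quad\lambda=M-v,\quad h=\frac1{v^2\lambda},\quad E=\int\lambda\,d\sigma.$$

By (9), the level $W=L+E=L_++\epsilon(2\mu-\epsilon)$ has the stated size. If $W\le\pi$, take $\psi=0$. Assume now that $W>\pi$.

The hypotheses give $n<0.658$, $v_0>1.729$, $w<1.4v_0$, and $2.05<M<v_0+1$. Let $t_0$ be the last time at which $v=1$. Since $w-n>1$, we have $t_0<t_w$. Put

$$s_0=\int_0^{t_0}v\,dt,\qquad K=\int_{t_0}^T\frac{2\sqrt{\dot a\dot c}}v\,dt.$$

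Set $\psi=0$ up to $t_0$. Afterwards, choose $g$ proportional to $\sqrt{\dot a\dot c}/v$, or constant if $K=0$, with integral $\pi-s_0-E$. Then $\psi(T)=W-\pi$ and

$$\Lambda\le s_0+\sqrt{(\pi-s_0-E)^2+K^2}.$$

Replacing $\psi$ by its positive part does not increase $\Lambda$, because $\int g\,dt=\int v\,dt$ over each negative excursion. It therefore suffices to bound the last display by $\pi$. If $\epsilon=0$, then $E=K=0$ and $s_0=1/2$, and we are done.

Let $\epsilon>0$, and split $E=E_0+E_1$ at $t_0$. Since $4\dot a\dot c=2\dot\sigma(1-\dot\sigma/2)$, the Cauchy–Schwarz inequality gives $K^2\le2E_1I$, where

$$I=I_0+\frac12\int_{t_0}^Th\,d\sigma,\qquad I_0=\int_1^wh\,dv+\int_{v_0}^wh\,dv.$$

It is thus enough to prove

$$s_0+E/2+IE_1/E\le\pi.\tag{12}$$

Write $\int_0^{t_0}d\sigma=2\epsilon f$, with $0\le f\le1$. Before $t_0$ we have $v\le1+c(t_0)-c$, so

$$s_0-\tfrac12=\int_0^{t_0}v\,d\sigma\le2\epsilon f(1+\epsilon/2).$$

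Hence $E_0\ge2\epsilon f(M-1-\epsilon/2)$, while $E_1\le2\epsilon(1-f)(M-1)$. With $b=\epsilon/(2M-2)<1$, these bounds give

$$\frac{E_1}E\le\frac{1-f}{1-bf}\le1-f+bf.$$

The function $\lambda+h$ is convex in $v$, so its maximum on $[1,w]$ is at an endpoint. With $\xi=\epsilon M$, the left side of (12) is therefore at most $\frac12+fB_0+(1-f)B_1$, where

$$B_0=\epsilon(M+1+\epsilon/2)+bI_0,\qquad B_1=\max\{\xi,2\mu^2+2/w^2\}+I_0.$$

We show that both are below $2.62<\pi-\frac12$. Direct integration gives

$$\begin{aligned}I_0&=\frac1M\Big(1+\frac1{v_0}-\frac2w\Big)+\frac1{M^2}\log\frac{w^2(M-1)(M-v_0)}{v_0\mu^2}\\&\le\frac1M+\frac1{M^2}\Big(\log\frac{M^2(M-v_0)}{\mu^2}-0.6\Big).\end{aligned}$$

Suppose first that $\xi<1/2$. Then $m^2-w^2\le2\xi<1$, so $M^2\ge w^2>4.7$, $\epsilon<0.24$, $\mu<0.12$, and $\mu^{-2}\le e^{M^2+1}$. Thus

$$I_0\le1+\frac1M+\frac{2\log M+0.4}{M^2}<1.9,$$

which gives $B_0<1$ and $B_1<2.4$.

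Suppose now that $\xi\ge1/2$. Then $\mu=\epsilon/2$, because otherwise $\xi<2e^{-m^2/2}(m+0.06)<0.3$. Consequently, $M=m-\epsilon/2$, $\xi<\pi/2$, and $M(M-v_0)\le(\pi-\xi)/2$. We obtain

$$I_0\le\frac1M+\frac{\log(5.3M^3/\xi^2)-0.6}{M^2}\le\bar I(\xi):=1.26-0.476\log\xi,$$

since the middle expression decreases for $M\ge2.05$. On $[1/2,\pi/2]$, we have $\bar I<1.6$, and $\xi+\bar I<2.62$ by convexity. Also $2\mu^2+2/w^2<0.89$. Hence $B_1<2.62$. Finally, $\xi\bar I$ is increasing on this interval, so

$$B_0=\epsilon(m+1)+\frac{\xi I_0}{2M(M-1)}<\frac\pi2+0.658+0.382<2.62.\qquad∎$$

### C. Optimality Analysis

**Theorem 1.** Assume (3), and let $(m,n)$ lie in no band. Then every coaxial tumble with initial speed $v_0$ that has a recovery of duration $T$ also has a fixed-axis recovery of that duration. In particular, the forward and return maneuvers are globally time-optimal for $d=L_+$ and $d=L_-$, respectively.

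*Proof.* By Lemma 2, it suffices to give each recovery a certificate of level $L_+$. Choose $N\ge0$ with $m_N\le m<m_{N+1}$. Since $(m,n)$ is not in band $N+1$,

$$L_+-(N+1)\pi\le\chi(m,n).\tag{13}$$

If $N\ge1$, then $m^2>2\pi$, and Lemma 3 lets us assume $\epsilon<2e^{-m^2/2}$. In that case,

$$\epsilon<0.09,\qquad m\epsilon<0.22,\qquad m^2\epsilon<0.55.\tag{14}$$

*Case 1: $w\ge m_N$.* Let $t_*$ be the first time at which $v=m_N$, and let $a_*=a(t_*)$. For $N=0$, we have $t_*=0$. Up to $t_*$, set $\psi=\Psi_N(v)$. Since $m_N-v\le a_*-a$ there, (11) gives

$$\int_0^{t_*}X\,dt\le2\int_0^{t_*}(a_*-a)\,dc=2\int_0^{t_*}c\,da.\tag{15}$$

Define $a_0>0$ by

$$a_0^2=2(N+1)\pi-2mn+n^2>(2N+1)\pi+n^2.$$

Then $a_*<a_0$. For $N\ge1$, this follows from $a_*\le m_N+\epsilon$, which gives $a_*^2\le m_N^2+2m\epsilon<2\pi N+2.44$. After $t_*$, set $\psi=N\pi+\zeta$, where

$$\zeta=\begin{cases}0,&a\le a_0,\\ \min\{\chi(a,c),(a^2-a_0^2)/2\},&a>a_0.\end{cases}$$

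Since $(m^2-a_0^2)/2=L_+-(N+1)\pi$, (13) gives $\psi(T)\ge L_+-\pi$.

On the rectangle $a_0\le a\le m$, $0\le c\le n$, we have $a^2-c^2>\pi>2ac$. Thus $y=c/a<\sqrt2-1$ and $\chi<\pi/2$. Put $\rho=\sin^2\chi/(v^3c)$, with $v=a-c$. For $y\le1/3$, the bound in (5) gives

$$\rho\le\frac{y(1-y/2)^2}{(1-y)^3}\le3y.$$

For $y\ge1/3$, the inequality $a^2(1-y^2)>\pi$ gives

$$\rho\le\frac{(1+y)^2}{\pi^2y(1-y)}\le\frac9{\pi^2}.$$

Hence $\rho\le\min\{1,3y\}$, and $\chi_c=v(1-\rho)\ge0$. Differentiating (5) in $a$ yields

$$\partial_c\chi_a=1+2\rho-\frac{\sin2\chi}{v^2c}\chi_a,\qquad\chi_a(a,0)=0.$$

Therefore $\chi_a\le c+3c^2/a\le a$.

Whichever branch of the minimum is active, it follows that

$$\dot\zeta\le a\dot a+(v-S^2/c)\dot c\qquad(a>a_0,\ c>0).$$

For the second branch, we used $v-S^2/c\ge\chi_c\ge0$. Equivalently, $g+c\dot a\ge S^2\dot c/c$. Then $g+2c\dot a\ge0$ and $(g+2c\dot a)^2\ge g^2+4S^2\dot a\dot c$, so $X\le2c\dot a$. At the remaining times after $t_*$, we have $\zeta=0$ and $X=0$. Together with (15) and (9), this gives $\int X\,dt\le L_+-L$.

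*Case 2: $w<m_N$.* Here $N\ge1$. Set $\psi=\Psi_N(v)$ up to $t_w$, and keep it constant afterwards. By (7), Lemma 1(ii), and (14),

$$\psi(T)\ge w^2/2-1>m^2/2-\pi/2>L_+-\pi.$$

Before $t_w$, put $\lambda=m_N-v$ and $\theta=(m_N-w)/(2\lambda)\le1/2$. Apply the inequality $xy/(x+y)\le\theta^2x+(1-\theta)^2y$ to the two terms of $g$ in (11). This gives

$$X\le\frac{2\lambda r\theta^2}{2-r}\dot a+2\lambda(1-\theta)^2\dot c\le\frac{\epsilon^2r}{2\lambda}\dot a+\Big[2(w-v)+\frac\epsilon2\Big]\dot c.$$

Since $da=dv+dc$, Lemma 1(i) yields

$$\int_0^{t_w}\frac r\lambda\,da\le0.72+\frac{2.1\epsilon}{m_N}<1.$$

After $t_w$, we have $g=v\ge w-n>1.7$, and $|\sin\psi|\le m\epsilon$ by (7). Thus $X\le2m^2\epsilon^2\dot a/v^3\le\epsilon\dot a/2$. Adding the two parts and using (9),

$$\int X\,dt\le\frac{\epsilon^2}2+\frac\epsilon4\int d\sigma+\int(w-v)\,d\sigma=L_+-L.$$

This proves the first assertion. If $d=L_+$ or $d=L_-$ had a shorter recovery, we could append a small rest-to-rest rotation about the axis. We would then reach a value outside $[L_-,L_+]+\pi\mathbb Z$ within time $T$, a contradiction. ∎

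**Theorem 2.** Consider any recovery of duration $T$ from a coaxial tumble, without assuming (3). If $m^2\le5.7$, then $T_{\rm ax}\le T$. Otherwise, $T_{\rm ax}\le T+e^{-m^2}/m$. In all cases,

$$T_{\rm ax}\le1.0006\,T.$$

*Proof.* If (3) fails, then $T_{\rm ax}\le T$ by Section II. Assume (3), and let $y=n/m$. From (5) and $\sin^2\chi\le3\chi/4$,

$$\vartheta\le\frac34\int_0^n\frac{m-c/2}{(m-c)^2}\,dc=F(y):=\frac38\Big[\frac y{1-y}-\log(1-y)\Big].\tag{16}$$

Suppose that $m^2\le5.7$ and that $(m,n)$ lies in a band. Then $L_+\ge m^2/2+\vartheta>\pi$, so $m^2-n^2>\pi>2mn$ and $y<0.415$. If $y\le0.29$, then $m^2/2+\vartheta<2.85+0.282<\pi$. Otherwise, $m^2/2+\vartheta<\pi/(4y)+F(y)<3$, by convexity on $[0.29,0.415]$. Both cases are contradictory, so Theorem 1 applies whenever $m^2\le5.7$.

If $m^2>5.7$, Lemmas 2 and 3 give $d\in[L_-,L_++e^{-m^2}]+\pi\mathbb Z$. At fixed $v_0$, we have $dL_+/dT=m$. Hence

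$$T_{\rm ax}-T\le\frac{e^{-m^2}}m\le\frac{e^{-5.7}}{5.7}\,T<0.0006\,T.\qquad∎$$

### D. Discussion

The angle rotated under full braking is $v_0^2=\|\boldsymbol\omega_0\|^2/(2\nu_{\max})$. Under (3), $m^2>5.7$ implies $v_0^2>2.99$. Thus, if the body can be stopped within $171^\circ$, the best fixed-axis recovery is exactly optimal for every coaxial initial error. For the speeds simulated in [1], which reach $30$ rad/s, this holds whenever $\nu_{\max}\ge151$ rad/s².

The restrictions of the model matter. The acceleration bound is a torque-norm bound only for spherical inertia. We also require arrival at rest, whereas [1] measures the time to reach a $15^\circ$ error.

Within a band, Lemmas 2 and 3 still prove that the return maneuver is optimal if $2mn+e^{-m^2}<\pi$. We do not classify the remaining return maneuvers individually, nor the exact tie $2mn=\pi$. Theorem 2 covers both.

## IV. Off-Axis Maneuvers and Time Savings

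### A. A Faster Maneuver in Every Band

**Theorem 3.** If $(m,n)$ lies in band $k$, the tumble with $d=L_+$ has a recovery of duration $T'<T=T_{\rm ax}$. Consequently, some values of $d$ can be recovered in time $T$ only by leaving the axis.

*Proof.* The intervals $[L_-,L_+]$ expand strictly with $T$ and have length less than $\pi$, so $T_{\rm ax}=T$. In terms of the distance to go $s$, the speed of the forward maneuver is

$$\bar V(s)=\min\{2s,\ v_0^2+2(L_+-s)\}^{1/2}.$$

*Step 1: The look-ahead distance.* For small $\eta,\mu>0$, define

$$H=\frac{(1-\eta)\mathbf 1_{\{s\ge\eta\}}}{\bar V^3(m-\bar V+\mu)},\qquad\Phi'=1-H\sin^2\Phi,\quad\Phi(0)=0.$$

As $\eta,\mu\downarrow0$, the function $\Phi$ decreases to a limit $\Phi^0\in[0,s]$, with $s-\Phi^0$ nondecreasing. For $s=u^2/2<m^2/2$, the limit solves (4), so it equals $\psi_m(u)$.

For $s=m^2/2+mc-c^2/2$, the function $\zeta=\Phi^0-(k-1)\pi$ solves the differential equation in (5) with $a=m$. Lemma 1(iii) gives $\zeta\le mc-c^2/2<\pi/2$. Hence $\zeta-\chi$ is nonincreasing wherever it is positive, and so $\zeta\le\chi$. By (6), $L_+-\Phi^0(L_+)>\pi$. We can therefore fix $\eta$ and $\mu$ such that

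$$\int_0^{L_+}H\sin^2\Phi\,ds>\pi.\tag{17}$$

*Step 2: The path.* For small $\alpha_0>0$, define the acute angle $\alpha(s)$ and the curvature $\kappa(s)$ by

$$\sin\alpha=\alpha_0\exp\int_0^sH\sin\Phi\cos\Phi,\qquad\kappa=H\sin\Phi\tan\alpha.$$

Then $\alpha'=\kappa\cos\Phi$. Starting at the target $\boldsymbol p$, draw a unit-speed curve in a great two-sphere, with unit normal $\boldsymbol b$ and

$$\boldsymbol q''=-\boldsymbol q+\kappa\boldsymbol b,\qquad\boldsymbol b'=-\kappa\boldsymbol q'.$$

Put $\boldsymbol C=\boldsymbol q\cos\Phi-\boldsymbol q'\sin\Phi$ and $\boldsymbol f=\boldsymbol q\sin\Phi+\boldsymbol q'\cos\Phi$. Differentiation gives

$$\boldsymbol C'=H\sin^2\Phi\sec\alpha\,(\boldsymbol f\cos\alpha-\boldsymbol b\sin\alpha),\qquad(\boldsymbol f\sin\alpha+\boldsymbol b\cos\alpha)'=\boldsymbol 0.$$

Thus $\boldsymbol C$ moves monotonically along a great circle. By (17), it first reaches $-\boldsymbol p$ at some $s_*$ that stays bounded away from $L_+$ as $\alpha_0\to0$. At that point,

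$$\Phi(s_*)=s_*-\pi+G,\qquad G=\int_0^{s_*}H\sin^2\Phi\,(\sec\alpha-1)\,ds>0.$$

Reset $\kappa=0$ after $s_*$, and end the curve at $s=L_+-G$. Following the final tangent great circle backward through a distance $L_+$ leads to $\boldsymbol p$. Up to an isometry, the reversed curve is therefore a path for the tumble with $d=L_+$. It is shorter than the forward maneuver by $G$.

*Step 3: The timing.* Let $j=1-\sqrt{1-\bar V^4\kappa^2}$, and traverse the path with speed $V$ given by

$$V^2=\min\Big\{2\int_0^s(1-j),\ v_0^2+2\int_s^{L_+-G}(1-j)\Big\}.$$

Then $0\le\bar V^2-V^2\le2G+2\int j$. The tangential acceleration has magnitude $1-j$, and the normal acceleration is at most $\bar V^2|\kappa|$. The motion is thus admissible, and its end speeds are $0$ and $v_0$ for small $\alpha_0$. Let $T'$ be its duration.

Since $dt=|dV|+j\,ds/V$ and $\int(m-V)|dV|\le mT-L_+$, integrating $(m-V)\,dt$ gives

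$$m(T-T')\ge G-\int\frac{(m-V)j}V\,ds.$$

As $\alpha_0\to0$,

$$\sup\alpha\to0,\qquad\sup\bar V^2|\kappa|\to0,\qquad\frac{G+\int j}\mu\to0.\tag{18}$$

On $[\eta,s_*]$, these limits give $V/\bar V\to1$ and, eventually, $m-V\le m-\bar V+\mu$. Therefore, uniformly on that interval,

$$\frac{(m-V)j}V\le(1-\eta+o(1))\,H\sin^2\Phi\,(\sec\alpha-1).$$

Elsewhere $j=0$. For small $\alpha_0$, we conclude that

$$T-T'\ge\frac{\eta G}{2m}>0.\tag{19}$$

Appending a small rest-to-rest rotation proves the last assertion. ∎

Theorems 1 and 3 show that, under (3), **the forward maneuver is globally time-optimal if and only if (6) fails for every $k\ge1$.** In particular, it is never optimal when its braking arc is a whole number of turns. By Lemma 1 and (16), the width of band $k$ in braking angle is asymptotic to $1/(2\sqrt k)$ rad.

### B. Size of the Saving

**Theorem 4.** Fix $x\in(0,1)$ and $y\in(0,\pi/2)$. Let $m^2=2\pi k+x/(2\sqrt k)$, $n=y/m$, and $d=L_+$. Let $T^\star$ be the infimum of the durations of all recoveries. Then, as $k\to\infty$,

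$$\log\frac1{T_{\rm ax}-T^\star}\sim\ell:=\frac{8\pi k^{3/2}}{x(1-x)}.$$

*Proof.* Put $\delta=1/(4\sqrt k)$. Then $m^2/2=k\pi+x\delta$, $\delta$ is of order $1/m$, and $\delta\ell/m^2\to1/[x(1-x)]$.

*Upper bound on the saving.* Consider any recovery of duration $T'<T$. By Theorem 2, its parameters $m',n',L_+'$ are exponentially close to $m,n,L_+$. Lemmas 2 and 3 force $\epsilon=m'-w=O(e^{-m^2/2})$.

Fix $\theta\in(x,1)$, and set

$$\mu=\max\{\epsilon/2,e^{-\theta\ell/2}\},\qquad M=w+\mu,\qquad h=\frac1{v^2(M-v)}.$$

Let $t_1$ and $t_2$ be the first and last times at which $v=w-m^{-5/2}$. Take $\psi=\psi_M(v)$ on $[0,t_1]$. Continue with $\dot\psi=-h\sin^2\psi$ on $[t_1,t_2]$, and with $\dot\psi=v-h\sin^2\psi$ on $[t_2,T']$.

On the first interval, $r\le1/4$ where $v\le M/2$, and $r=O(m^{-1/2})$ elsewhere, so (11) applies. On the other two, $g\ge S^2/(M-v)$. Thus $X\le(M-v)\dot\sigma$ throughout, and (9) gives

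$$L+\int X\,dt\le W:=L_+'+e^{-\theta\ell}.$$

The computation in (8) gives $\psi(t_1)=k\pi-(1-x+o(1))\delta$. After $t_1$, we have $v=m-o(1)$. Using $dt=\pm dv+d\sigma$ and $\int d\sigma\le4\mu$, we find

$$\int_{t_1}^{t_2}h\,dt\le(\theta+o(1))\frac\ell{m^2},\qquad\int_{t_2}^{T'}h\,dt=O\Big(\frac{\log m}{m^2}\Big)=o(\delta).$$

On the middle interval, $\cot\psi$ has derivative $h$. Hence

$$\delta\cot\psi(t_2)\le-\frac1{1-x}+\frac\theta{x(1-x)}+o(1).$$

The constant on the right is less than $1/x$. So $\psi(t_2)\ge(k-1)\pi+x'\delta$ for a fixed $x'>x$ and all large $k$. Also $\int_{t_2}^{T'}v\,dt\ge L_+-m^2/2-o(\delta)$. Therefore

$$\psi(T')\ge L_+-\pi+(x'-x-o(1))\delta\ge W-\pi.$$

Lemma 2 now gives $L_+\le W$, and so $T-T'\le e^{-\theta\ell}$. All these estimates are uniform over recoveries.

*Lower bound on the saving.* Fix $\theta>1$. Use the construction of Theorem 3 with $\mu=e^{-\theta\ell/2}$ and a small fixed $\eta$. Let $s_1<s_2$ be the points at which $\bar V=m-m^{-5/2}$. Both equal $m^2/2+O(m^{-3/2})$. Dominated convergence, as in (8), and direct integration give

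$$\Phi(s_1)=k\pi-(\rho-x+o(1))\delta,\qquad\int_{s_1}^{s_2}H\,ds\sim(1-\eta)\theta\frac\ell{m^2},$$

where $\rho=\rho(\eta)\to1$ as $\eta\to0$. Choose $\eta$ and $x'\in(0,x)$ so that $\rho>x$ and

$$-\frac1{\rho-x}+\frac{(1-\eta)\theta}{x(1-x)}>\frac1{x'}.$$

Suppose that $\Phi>(k-1)\pi+x'\delta$ throughout $[s_1,s_2]$. Since $\Phi'\le1$, we then have $|\cot\Phi|=O(m)$ there. In the identity $(\cot\Phi)'=H-1-\cot^2\Phi$, the last two terms integrate to $O(m^{1/2})=o(1/\delta)$. Thus $\delta\cot\Phi(s_2)>1/x'$ for large $k$, a contradiction. Hence $s-\Phi(s)>\pi$ somewhere in $[s_1,s_2]$. This gives (17), with $s_*\le s_2$ and $L_+-s_2\to y$.

Since $\int H\,ds=O(m)$, the choice $\alpha_0=\mu e^{-m^2}$ yields

$$\sup\bar V^2|\kappa|\le e^{-m^2+O(m)},\quad\int j\le\mu e^{-2m^2+O(m)},\quad G=\mu^2e^{-2m^2+O(m)}.$$

So (18) holds as $k\to\infty$, and (19) gives $T-T^\star\ge e^{-(\theta+o(1))\ell}$. Letting $\theta\to1$ in both bounds completes the proof. ∎

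## V. Conclusion

For coaxial tumbles under a norm bound on the angular acceleration, we determined exactly when leaving the Euler axis enlarges the set of errors that can be recovered in a given time. It does so on one band for each whole number of braking turns, and nowhere else. The two directions about the axis therefore do not always contain a time-optimal maneuver. However, the better of them is always within 0.06% of the minimum time, and it is exactly optimal whenever the spin can be stopped within $171^\circ$.
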